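# General Loss Functions Interpolate Rankings Just Above the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For classification with $d\gg n$, gradient descent on a general convex loss approaches the minimum-norm interpolator of the labels. A ranking has no numerical labels. We ask what gradient descent interpolates in that case, and how many dimensions it needs. For any system of linear comparisons with isotropic Gaussian features, we show that $d-n$ must be measured against the statistical dimension of the cone of consistent scores. For a fixed ranking of $n$ items, approximate interpolation holds if and only if $d-n\gg\log n$. Our upper bound also covers linear teachers and arbitrary covariances, including power-law spectra with bounded effective dimension.

The interpolated labels now depend on the loss. Exponential tails give the ranks, while a tail $z^{-m}$ gives the quantiles of a density proportional to $(1-x^2)^\beta$, with $\beta=\min\{1/m,(m+1)/2\}$. On nearly orthogonal data, this makes $m=1$ the most sample-efficient tail. Finally, we determine when exponential tails interpolate the ranks exactly. For a fixed ranking this has limiting probability about $0.91$ at $d=2n$, and under a teacher there is a sharp threshold of order $n\sqrt{\log n}$.

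## 1 Introduction

An overparameterized linear model can fit its data in many ways, and the loss helps decide which fit gradient descent returns. Lai and Muthukumar [15] showed that, for classification, this influence fades in high dimensions. When $d\gg n$, a broad family of convex losses all lead approximately to the minimum-norm interpolator (MNI) of the labels. They also found that unequal norms and importance weights change the labels that are interpolated. These labels are therefore partly an outcome of training.

This suggests a question about supervision that contains no numbers. Suppose we are given a ranking of the examples and apply the same losses to differences of scores, as in RankNet [4].

> *Which labels does gradient descent interpolate, and how many dimensions does it need to do so?*

The problem is binary classification of the points $x_j-x_i$. The theory of [15] does not apply, because the Gram matrix of these points is singular in every dimension. Both answers turn out to differ from those for classification.

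**Our contributions:** **In Section 2** we prove approximate interpolation for any system of linear comparisons (Theorem 1). The error depends on the statistical dimension $\delta$ of the supervision and on a new effective dimension of the features. Binary labels have $\delta=n/2$, while a ranking has $\delta\sim\log n$.

**In Section 3** we identify the labels assigned to a ranking (Theorem 2) and find the tail with the best test error (Theorem 3). We also determine when exact interpolation occurs for exponential tails (Theorem 4).

**In Section 4** we show that $\delta$ spare dimensions are necessary, and that the condition $d-n\gg\log n$ for rankings is sharp (Theorem 5).

### 1.1 Related work

**Implicit bias and interpolation:** Exponential tails lead to the maximum-margin direction [20]. General tails are studied in [12, 13], and the convex program for polynomial tails appears in [23]. Exact equivalence between the maximum-margin classifier and the MNI was established in [17, 11] and extended to structured features in [14]. For fixed binary labels and isotropic Gaussian features, its threshold is $d=2n\log n$ [3]. The closest work to ours is [15].

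**Geometry of rankings:** Cover [6] counted the rankings that linear scores can realize. Zhang [24] relates separability of Bradley–Terry data to the order cone of the votes, and statistical dimension governs such feasibility transitions in general [2]. These results decide whether a separator exists. Ours describe which separator is selected.

**Repelling particles:** Our labels are the ground state of a one-dimensional Riesz gas in a quadratic potential. Its limiting density is known [1]; see [5, 8] for long-range and [10] for short-range interactions. What is new in Theorem 2 is its role in implicit bias. We include a proof of the form that we need.

**Comparison to related work:** The table summarizes the case of isotropic Gaussian features with supervision independent of them.

| | Binary labels [3, 15] | A ranking (this work) |
|---|---|---|
| Approximate interpolation | $d\gg n$ | if and only if $d-n\gg\log n$ |
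| Exact interpolation, exponential tails | threshold $2n\log n$ | explicit positive probability at every $d/n>1$ |
| Interpolated labels | the same for all losses | determined by the tail |

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\hat f=f/\|f\|$, and $\langle f,g\rangle_H=f^\top Hg$, with norm $\|\cdot\|_H$. We set $x_\pm=\max(\pm x,0)$. The symbol $\zeta$ denotes a standard Gaussian vector and $\Phi$ the standard normal distribution function. The constants $c,C>0$ may change between lines.

## 2 Approximate equivalences for general comparisons

**Problem setup.** Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, and assume $K=XX^\top\succ0$. A *design* is a list $b_1,\dots,b_N\in\mathbb R^n$ such that some $f$ satisfies $\langle b_l,f\rangle>0$ for all $l$. We minimize
$$\mathcal R(w)=\frac1N\sum_{l=1}^N\ell(\langle b_l,Xw\rangle).$$
The consistent scores form the cone $\mathcal C=\{f:\langle b_l,f\rangle\ge0\text{ for all }l\}$. Its *statistical dimension* is $\delta=\mathbb E\|\Pi_{\mathcal C}\zeta\|^2$, where $\Pi_{\mathcal C}$ is Euclidean projection. The following values come from [2].

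- *Binary labels* have $b_i=y_ie_i$ and $\delta=n/2$.
- *A ranking* uses $e_j-e_i$ for all $i<j$. Here $\mathcal C$ consists of the nondecreasing vectors, and $\delta=\sum_{k\le n}1/k$.
- *$L$ ordered classes of equal size* use all pairs from different classes. The cone lies in a product of $n/L$ ranking cones, so $\delta\le(n/L)(1+\log L)$.

**Assumption 1.** The loss $\ell$ is convex, differentiable and strictly decreasing to zero. As $z\to\infty$, either $\ell(z)\sim az^{-m}$ with $a,m>0$, or $\ell(z)\sim ae^{-bz}$ with $a,b>0$, in which case we set $m=\infty$. With the data scaled so that $\|X^\top b_l\|\le1$, the step size of gradient descent satisfies $\eta\le1/(2\mathcal R(w_0))$ and $\mathcal R(w_{t+1})\le\mathcal R(w_t)-\frac\eta2\|\nabla\mathcal R(w_t)\|^2$.

This assumption holds throughout. It covers the exponential, logistic and polynomial losses of [15] with small steps.

**The implicit bias formulation.** Define the nonempty closed convex sets
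$$\mathcal P_m=\Big\{f:\min_l\langle b_l,f\rangle>0,\ \sum_l\langle b_l,f\rangle^{-m}\le1\Big\},\qquad \mathcal P_\infty=\{f:\min_l\langle b_l,f\rangle\ge1\}.$$
For $H\succ0$, let $f_m(H)$ be the point of $\mathcal P_m$ with least $H$-norm. The MNI of a label vector $f$ is $w_{\rm MNI}(f)=X^\top K^{-1}f$.

**Lemma 1** (after [12, 23]). *The limit $\bar w_m=\lim_t w_t/\|w_t\|$ exists and is a positive multiple of $w_{\rm MNI}(f_m(K^{-1}))$.*

The vector $f_m(K^{-1})$ depends on the entire Gram matrix. We aim to replace it by
$$s_m:=f_m(I),$$
which depends only on the design and the tail. For binary labels, symmetry gives $s_m\propto y$.

### 2.1 Warm-up: Nearly orthogonal data

Theorem 1 of [15] extends directly to every design.

**Proposition 1.** *Suppose $\|K-\alpha I\|\le\alpha/3$, and put $\varepsilon=\|K\hat s_m-\alpha\hat s_m\|/\alpha$. Then $\sin\angle(\bar w_m,w_{\rm MNI}(s_m))\le\sqrt2\,\varepsilon$. Moreover, $\bar w_m$ is a positive multiple of $X^\top a$ for some $a$ with $\|a-\hat s_m\|\le3\varepsilon$.*

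### 2.2 Main result: Interpolation without near-orthogonality

**Assumption 2.** We have $d\ge n\ge4$. The pairs $(x_i,u_i)$ are i.i.d., centered and jointly Gaussian, with $\operatorname{Cov}(x_i)=\Sigma\succ0$, $\operatorname{Var}(u_i)=1$ and $\mathbb E[u_ix_i]=v$. The design is a function of the latent utilities $u=(u_1,\dots,u_n)$.

The fraction of utility variance explained by the features is $\rho^2=v^\top\Sigma^{-1}v$. Fixed designs are covered by $v=0$. When the supervision is the ranking by utility, we index the items so that $u_1<\dots<u_n$. Define
$$H=\frac{nK^{-1}}{\operatorname{tr}K^{-1}},\qquad \omega=\lambda_{\max}(H)-\lambda_{\min}(H),\qquad d_*=\frac n{\min(\omega,\omega^2)}.$$
We also set $\kappa=1-\hat u^\top H\hat u<1$ and $s_{m,\kappa}=f_m(I-\kappa\hat u\hat u^\top)$. Given the utilities, these labels depend on the features through the single number $\kappa$.

**Theorem 1.** *Under Assumption 2, for $1\le t\le n$, with probability at least $1-4e^{-t}$, the following hold for all $m\in(0,\infty]$:*
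$$\sin^2\angle\big(\bar w_m,w_{\rm MNI}(s_{m,\kappa})\big)\le\frac C{1-\kappa_+}\sqrt{\frac{\delta+t}{d_*}},$$
$$\sin^2\angle\big(\bar w_m,w_{\rm MNI}(s_m)\big)\le C|\kappa|+C\sqrt{\frac{\delta+t}{d_*}}.$$
*Both angles are acute and $C$ is universal. If $v=0$, the second bound holds with the same probability without the term $C|\kappa|$.*

**Corollary 1.** *Under Assumption 2, let $n\to\infty$.*

1. *If $\rho$ is bounded away from $1$ and $d_*/(1+\delta)\to\infty$ in probability, then $\sup_m\angle(\bar w_m,w_{\rm MNI}(s_{m,\kappa}))\to0$ in probability.*
2. *If $\Sigma=I$ and $d-n\to\infty$, then $d_*\ge c(d-n)$ with probability tending to one, and $\kappa=\rho^2n/d+o_P(1)$.*
3. *If $d\ge4n$ and $\Sigma$ has eigenvalues $\lambda_j\asymp j^{-a}$ for a fixed $a>1$, then $d_*\ge cn$ with probability tending to one.*

With isotropic features and a fixed or noisy ranking, $d-n\gg\log n$ is therefore enough. Part 2 and Theorem 1 also cover a noiseless teacher whenever $\liminf d/n>1$. Ordered classes are interpolated at every ratio $d/n>1$ once $L\to\infty$. For binary labels we recover the condition $d\gg n$, although Proposition 1 gives the better rate there.

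The probabilistic guarantees of [15] require both
$$d_2=(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2\quad\text{and}\quad d_\infty=\operatorname{tr}\Sigma/\|\Sigma\|$$
to be much larger than $n$. In Part 3 both are bounded, and rankings are still interpolated.

**Proof sketch for Theorem 1:** Both $s_m$ and $f_m(K^{-1})$ are nearest points of the same subset of $\mathcal C$, measured in different norms. It suffices to compare these norms on $\mathcal C$. Given $u$, the law of $H$ is invariant under rotations that fix $u$. A chaining bound then shows that $H$ acts on $\mathcal C$ like $I-\kappa\hat u\hat u^\top$, even when $H$ is badly conditioned. Appendix A contains the proofs for this section.

## 3 Equivalences for rankings

### 3.1 The interpolated labels

For $\beta\ge0$, let $S_\beta$ be the quantile function of the density proportional to $(R^2-x^2)^\beta$ on $[-R,R]$, with $R$ chosen to give unit variance.

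**Theorem 2.** *For the ranking design and fixed $m\in(0,\infty]$,*
$$\frac1n\sum_{i=1}^n\Big(\sqrt n\,\hat s_{m,i}-S_{\beta(m)}(i/n)\Big)^2\to0,\qquad \beta(m)=\min\Big\{\frac1m,\frac{m+1}2\Big\}.$$
*If only adjacent items are compared, the same holds with $\beta(m)=1/m$.*

With all pairs compared, the label distribution is uniform for exponential tails, semicircular for $m=2$, and parabolic for $m=1$. The exponent is not monotone: a tail $m\in(0,1)$ gives the same limit as the tail $2/(m+1)$.

Different exponents give different implicit biases, however large the dimension. For example, if $v=0$ and $d_*\gg\log n$, then $\cos\angle(\bar w_m,\bar w_{m'})\to\int S_{\beta(m)}S_{\beta(m')}$ in probability. This follows from Theorems 1 and 2 by polarizing (2) below.

### 3.2 The best tail

Let $\operatorname{Err}(w)$ be the probability that $w$ misorders two fresh items. Define
$$\operatorname{eff}(\beta)=\Big(\int_0^1S_\beta\,\Phi^{-1}\Big)^2,\qquad F(k)=\frac{\|v\|^2}{\sqrt{v^\top\Sigma v+\operatorname{tr}(\Sigma^2)/k}}.$$

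**Theorem 3.** *Under Assumption 2, rank the items by utility and use either design of Theorem 2. Suppose $n\to\infty$, $d_2\gg n$, $d_\infty\gg n$ and $\|\Sigma\|^2=o(\operatorname{tr}\Sigma^2)$. For fixed $m$,*
$$\cos\big(\pi\operatorname{Err}(\bar w_m)\big)=F\big(n\operatorname{eff}(\beta(m))\big)+o_P(1),\qquad \cos\big(\pi\operatorname{Err}(w_{\rm MNI}(u))\big)=F(n)+o_P(1).$$
*The function $\operatorname{eff}$ is strictly increasing. Hence, with all pairs compared, $m=1$ uniquely maximizes $\operatorname{eff}(\beta(m))$.*

Training on a ranking is thus equivalent to observing the utilities of $n\operatorname{eff}(\beta(m))$ items. The logistic loss has efficiency $3/\pi\approx0.955$, the classical efficiency of Wilcoxon scores [9]. Numerical integration gives about $0.984$ for $m=1$. Comparing only adjacent items with $m<1$ does better still, and its efficiency tends to one as $m\to0$.

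These differences are modest, but they survive in the limiting error. Take $d\gg n$ and $\Sigma=\operatorname{diag}(\sqrt{d/n},1,\dots,1)$, with utility proportional to the first coordinate. Then $F(n\theta)\to\sqrt{\theta/(1+\theta)}$.

### 3.3 Exact equivalence for exponential tails

The ranking risk ignores a common shift of the scores. Accordingly, let $w_{\rm rank}$ be the least-norm vector with $\langle w,x_{i+1}-x_i\rangle=1$ for all $i<n$. This is the MNI of the ranks with a free intercept. Let $\mathcal E$ be the event $\bar w_\infty=\hat w_{\rm rank}$.

**Theorem 4.** *Under Assumption 2, let $\Sigma=I$, rank the items by utility, and let $n\to\infty$.*

1. *If $\rho=0$ and $d/n\to\gamma\in(1,\infty)$, then*
$$\mathbb P(\mathcal E)\to\exp\Big(-2\sum_{k\ge1}\frac1k\,\Phi\big(-\sqrt{3(\gamma-1)k}\,\big)\Big).$$
2. *If $\rho\in(0,1]$ is fixed and $\liminf d/n>1$, put $d_0=\rho^2n\sqrt{(2/\pi)\log n}$. Then $\mathbb P(\mathcal E)\to1$ if $\liminf d/d_0>1$, and $\mathbb P(\mathcal E)\to0$ if $\limsup d/d_0<1$.*

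For binary labels, exact equivalence requires $n$ fluctuating dual variables to be positive. For a ranking, the dual variables are partial sums, and only those near the two ends are at risk. Appendix B contains the proofs for this section.

## 4 A converse result

With fewer than $\delta$ spare dimensions, no fixed label vector describes the implicit bias.

**Theorem 5.** *Let $\Sigma=I$, $v=0$ and $d\ge n\to\infty$, with a fixed design for each $n$. Consider either of the following cases.*

1. *The design is arbitrary, $\delta\to\infty$, $\limsup(d-n)/\delta<1$, and $s\ne0$ is any deterministic vector.*
2. *The design is a ranking, $d-n=O(\log n)$, and $s=s_{m'}$ for any fixed $m'$.*

*Then there is $c>0$ such that, with probability at least $\frac12-o(1)$,*
$$\inf_{m\in(0,\infty]}\angle\big(\bar w_m,w_{\rm MNI}(s)\big)\ge c.$$

The proof is in Appendix C. Applying it along subsequences and using Theorem 1 and Corollary 1, we obtain the exact condition for a fixed ranking with isotropic features. For every fixed $m$,
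$$\angle\big(\bar w_m,w_{\rm MNI}(s_m)\big)\to0\text{ in probability}\iff\frac{d-n}{\log n}\to\infty.$$

## 5 Discussion

Two features of the classification theory come from the supervision. The condition $d\gg n$ reflects the large statistical dimension of an orthant, and the agreement between losses reflects its symmetry. A ranking has a small cone and little symmetry. It is interpolated much earlier, and the loss continues to matter.

Several questions remain. Theorem 1 relies on Gaussian invariance, and we do not claim that its rate is optimal. The best tail is unknown when $\kappa$ stays positive. We also do not know the limiting labels when only a sparse random set of pairs is compared.

# Appendix

We write $\nu=d-n$ throughout.

## A Proofs for general comparisons

The map $w_{\rm MNI}$ is an isometry from $\langle\cdot,\cdot\rangle_{K^{-1}}$ to the Euclidean inner product. We also use the nearest-point inequality: for $f=f_m(H)$,
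$$\langle f,g-f\rangle_H\ge0\qquad\text{for all }g\in\mathcal P_m.\tag{1}$$

### A.1 Proof of Lemma 1 (implicit bias)

Let $\theta_B$ minimize $\mathcal R(B\theta)$ over the unit ball. Under Assumption 1 and separability, Ji et al. [12, Section 3] prove that if $\theta_B$ converges as $B\to\infty$, then $w_t/\|w_t\|$ has the same limit. For exponential tails, they identify the limit as the maximum-margin direction. This is our claim for $m=\infty$.

For finite $m$, put $E(\theta)=\sum_l(\langle b_l,X\theta\rangle_+)^{-m}\in(0,\infty]$. If $E(\theta')<\infty$, then $(N/a)B^m\mathcal R(B\theta')\to E(\theta')$. If $\theta_B\to\theta$ along a subsequence, monotonicity of $\ell$ gives $\liminf(N/a)B^m\mathcal R(B\theta_B)\ge E(\theta)$. Every limit point therefore minimizes $E$ on the unit ball. By homogeneity, it is the direction of the unique least-norm $w$ with $Xw\in\mathcal P_m$, which is $w_{\rm MNI}(f_m(K^{-1}))$. ∎

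### A.2 Proof of Proposition 1 (nearly orthogonal data)

Put $G=\alpha K^{-1}$, $f=f_m(G)$, $s=s_m$ and $z=(Ks-\alpha s)/\alpha$. The spectrum of $G$ lies in $[3/4,3/2]$, and $(I-G)s=Gz$. Adding (1) for $G$ and for $I$ gives
$$\|f-s\|_G^2\le\langle(I-G)s,f-s\rangle=\langle z,f-s\rangle_G.$$
Hence $\|f-s\|_G\le\|z\|_G$, and the sine is at most $\|z\|_G/\|s\|_G\le\sqrt2\,\varepsilon$. Finally, $\|Gf-s\|=\|G(f-s-z)\|\le3\|z\|$, so we may take $a=Gf/\|s\|$. ∎

### A.3 Proof of Theorem 1 (approximate equivalence)

**Step 1.** We reduce the theorem to a comparison of norms on the cone.

**Lemma 2.** *Let $H,H_0\succ0$. The angle between $f_m(H)$ and $f_m(H_0)$ in the $H$-inner product is acute. If $|g^\top(H-H_0)g|\le\varepsilon\|g\|_{H_0}^2$ for all $g\in\mathcal C$, its squared sine is at most $2\varepsilon$.*

*Proof.* Call the two points $f$ and $s$. By (1), $\langle f,s\rangle_H\ge\|f\|_H^2>0$. We may assume $\varepsilon<1$. Both points lie in $\mathcal C$, and $\|f\|_{H_0}\ge\|s\|_{H_0}$. The squared cosine is therefore at least
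$$\frac{\|f\|_H^2}{\|s\|_H^2}\ge\frac{1-\varepsilon}{1+\varepsilon}\ge1-2\varepsilon.\qquad∎$$

**Step 2.** We prove a deviation bound for random rotations. The argument adapts Schechtman's for Gaussian matrices [19].

**Lemma 3.** *Let $O$ be Haar-distributed on the orthogonal group of $\mathbb R^p$, with $p\ge3$. Fix $A\succeq0$, a vector $b$, and a subset $T\ni0$ of the unit ball. Put $\bar a=\operatorname{tr}A/p$ and $\Lambda=\mathbb E\sup_{g\in T}\langle\zeta,g\rangle+\sqrt t$. With probability at least $1-4e^{-t}$, every $g\in T$ satisfies*
$$\big|\|Og\|_A-\sqrt{\bar a}\|g\|\big|\le C\Lambda\sqrt{\|A\|/p},\qquad|\langle b,Og\rangle|\le C\Lambda\|b\|/\sqrt p.$$

*Proof.* We use Talagrand's comparison inequality [22, Sections 8.5–8.6]. It states that if $Y_0=0$ and $\|Y_g-Y_{g'}\|_{\psi_2}\le\sigma\|g-g'\|$, then $\sup_T|Y_g|\le C\sigma\Lambda$ with probability at least $1-2e^{-t}$. Concentration on the sphere gives the second bound immediately.

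For the first, put $Y_g=\|Og\|_A-\sqrt{\bar a}\|g\|$ and $\sigma=\sqrt{\|A\|/p}$. For unit $g$, concentration on the sphere and $\mathbb E\|Og\|_A^2=\bar a$ give $\|Y_g\|_{\psi_2}\le C\sigma$.

For unit $g,g'$, write $g=x+y$ and $g'=x-y$, where $x\perp y$. Given $Ox$, the vector $Oy$ is uniform on a sphere of radius $\|y\|$ in $(Ox)^\perp$. The difference $Y_g-Y_{g'}$ is an odd, $2\|A\|^{1/2}$-Lipschitz function of $Oy$. Hence $\|Y_g-Y_{g'}\|_{\psi_2}\le C\sigma\|g-g'\|$.

For general $\|g'\|\le\|g\|$, insert the point $\|g'\|\hat g$, which is within $\|g-g'\|$ of both. Homogeneity and the last two estimates give the required increment bound. ∎

**Step 3.** We treat $v=0$. Put
$$A=H-\lambda_{\min}(H)I,\qquad\mu=\min(1,\omega),\qquad\varepsilon=\sqrt{(\delta+t)/d_*},\qquad\varepsilon_1=\sqrt{\omega(\delta+t)/n}.$$
We may assume $\varepsilon\le1$. We have $\|A\|=\omega$, $\bar a=1-\lambda_{\min}(H)\le\mu$ and $\varepsilon_1\sqrt\mu=\varepsilon$. Also $\varepsilon_1^2\le\sqrt2\,\varepsilon$. Indeed, $\varepsilon_1=\varepsilon$ if $\omega\ge1$, and otherwise $\varepsilon_1^2=\varepsilon\sqrt{(\delta+t)/n}$.

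Let $T$ be the intersection of $\mathcal C$ with the unit ball. Then $\mathbb E\sup_T\langle\zeta,g\rangle=\mathbb E\|\Pi_{\mathcal C}\zeta\|\le\sqrt\delta$.

Given $u$, replacing $H$ by $O^\top HO$ for an independent Haar matrix $O$ preserves its law and its spectrum. Apply Lemma 3 conditionally on $H$. With the stated probability,
$$|g^\top(H-I)g|=\big|\|g\|_A^2-\bar a\|g\|^2\big|\le C(\varepsilon_1\sqrt\mu+\varepsilon_1^2)\|g\|^2\le C\varepsilon\|g\|^2\quad\text{for all }g\in\mathcal C.\tag{2}$$
Lemma 2 gives the final assertion of the theorem.

**Step 4.** For general $v$, write $X=uv^\top+Z$. The rows of $Z$ are i.i.d. $N(0,\Sigma-vv^\top)$ and independent of $u$. Given $u$, we can therefore conjugate $H$ by an independent Haar transformation of $u^\perp$ without changing its law. This also leaves $\omega$ and $\kappa$ unchanged.

Let $A_\perp$ be the compression of $A$ to $u^\perp$, and let $b$ be the projection of $A\hat u$ onto $u^\perp$. For a unit vector $g=x\hat u+g_\perp$,
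$$g^\top Ag=x^2(\bar a-\kappa)+2x\langle b,g_\perp\rangle+g_\perp^\top A_\perp g_\perp.$$
Since $|\kappa|\le\omega$, we have
$$\|b\|^2\le\omega\,\hat u^\top A\hat u\le\omega(\mu+\kappa_-)\le2\mu\omega(1+\kappa_-).$$
The normalized trace of $A_\perp$ is $\bar a+\kappa/(n-1)$. It is at most $2\mu$, and it differs from $\bar a$ by at most $2\omega/n\le C\varepsilon$.

Projecting $T$ onto $u^\perp$ does not increase its Gaussian width. Lemma 3 therefore gives, for all unit $g\in\mathcal C$,
$$|\langle b,g_\perp\rangle|\le C\varepsilon\sqrt{1+\kappa_-},\qquad\big|g_\perp^\top A_\perp g_\perp-\bar a\|g_\perp\|^2\big|\le C\varepsilon.$$
With $H_0=I-\kappa\hat u\hat u^\top$, it follows that
$$|g^\top(H-H_0)g|\le C\varepsilon(1+\kappa_-x^2)\le\frac{C\varepsilon}{1-\kappa_+}\|g\|_{H_0}^2.$$
The first inequality also gives $|g^\top(H-I)g|\le C(|\kappa|+\varepsilon)$. Lemma 2 yields both bounds. ∎

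### A.4 Random matrix facts

If the $n$ rows of $Y$ are i.i.d. $N(0,\Gamma)$, then [11, Lemma 8] gives, with probability tending to one,
$$\|YY^\top-(\operatorname{tr}\Gamma)I\|\le C\big(\sqrt{n\operatorname{tr}\Gamma^2}+n\|\Gamma\|\big),\qquad\|Y\|^2\le C(\operatorname{tr}\Gamma+n\|\Gamma\|).\tag{3}$$

**Lemma 4.** *Let $W$ be a standard Wishart matrix in dimension $p$ with $k\ge p$ degrees of freedom. Fix a unit vector $s$, and let $W_\perp$ be the compression of $W$ to $s^\perp$. Then*
$$W^{-1}=h(s+\xi)(s+\xi)^\top+(0\oplus W_\perp^{-1}),$$
*where:*

- *$1/h\sim\chi^2_{k-p+1}$ is independent of $(\xi,W_\perp)$;*
- *$\xi$ has the law of a standard Gaussian on $s^\perp$ divided by an independent $\chi_{k-p+2}$ variable;*
- *$\mathbb E[W_\perp^{-1}\mid\xi]=(I+\xi\xi^\top)/(k-p+1)$.*

*Proof.* The identity is block inversion. The standard Wishart decomposition [16, Theorem 3.2.10] gives the first item. It also shows that $W_\perp$ is Wishart with $k$ degrees of freedom and $\xi\mid W_\perp\sim N(0,W_\perp^{-1})$. Their joint density is proportional to
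$$\det(W_\perp)^{(k-p+1)/2}\exp\big(-\tfrac12\operatorname{tr}[W_\perp(I+\xi\xi^\top)]\big).$$
Thus $W_\perp\mid\xi$ is Wishart with $k+1$ degrees of freedom and scale $(I+\xi\xi^\top)^{-1}$, which gives the third item. The marginal density of $\xi$ is proportional to $(1+\|\xi\|^2)^{-(k+1)/2}$, which gives the second. ∎

Suppose $k-p\sim\nu\to\infty$ and $z,z'$ are independent of $W$. The first item and polarization give
$$\nu\,z^\top W^{-1}z'=\langle z,z'\rangle+o_P(\|z\|\|z'\|).\tag{4}$$
Writing the Gaussian in the second item as $\zeta-\langle\zeta,\hat z\rangle\hat z$ gives
$$\nu W^{-1}z=(1+o_P(1))\,z+(1+o_P(1))\frac{\|z\|}{\sqrt\nu}\,\zeta,\tag{5}$$
where both $o_P(1)$ terms are scalars.

### A.5 Proof of Corollary 1 (effective dimensions)

**Part 1.** Before sorting, $u=X\Sigma^{-1}v+\sqrt{1-\rho^2}\,\zeta$, with $\zeta$ independent of $X$. By Anderson's inequality, given $X$, the variable $u^\top Hu$ stochastically dominates $(1-\rho^2)\zeta^\top H\zeta$. The form $\zeta^\top H\zeta$ has conditional mean $n$ and variance at most $2n(1+\omega)$. Since $d_*\to\infty$, we have $\omega=o_P(n)$. Together with $\|u\|^2/n\to1$, this gives $\kappa\le\rho^2+o_P(1)$. Apply Theorem 1 with $t\to\infty$ slowly.

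**Part 2.** Each diagonal entry of $\nu K^{-1}$ has law $\nu/\chi^2_{\nu+1}$ and tends to one in $L^1$. Hence $\nu\operatorname{tr}(K^{-1})/n\to1$ in probability. By [18], $\sigma_{\min}(X)\ge c(\sqrt d-\sqrt{n-1})$ with probability tending to one. On these events $\omega\le Cd/\nu$, so $d_*\ge n/\omega\ge c\nu$ when $d\le9n$.

When $d>9n$, the singular values of $X$ lie within $2\sqrt n$ of $\sqrt d$ with probability tending to one. Then $\omega\le C\sqrt{n/d}$ and $d_*\ge n/\omega^2\ge cd$.

To evaluate $\kappa$, rotate the features so that $v=\rho e_1$, and let $z$ be the first column of $X$. Then
$$K=zz^\top+W,\qquad z=\rho u+\sqrt{1-\rho^2}\,\zeta_0,\tag{6}$$
where $u$, the standard Gaussian $\zeta_0$ and the Wishart matrix $W$ are independent. The Sherman–Morrison formula and (4) give
$$\nu\,\hat u^\top K^{-1}\hat u=1-\frac{\rho^2n}{\nu+n}+o_P(1),$$
which is the claim.

**Part 3.** Write $K=\sum_j\lambda_j\zeta_j\zeta_j^\top$ with independent standard Gaussians $\zeta_j\in\mathbb R^n$. The following bounds hold with probability tending to one. The first $4n$ terms give $\lambda_{\min}(K)\ge cn^{1-a}$. By (3), the sum over $j>n/2$ has norm at most $Cn^{1-a}$, while the remaining sum has rank at most $n/2$. At least half the eigenvalues of $K^{-1}$ are therefore within a constant factor of its largest one. Thus $\omega\le C$ and $d_*\ge cn$. ∎

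## B Proofs for rankings

Let $r_i=(2i-n-1)/n$ denote the centered ranks, so that $\|r\|^2\sim n/3$.

### B.1 Proof of Theorem 2 (interpolated labels)

**Exponential tails.** We have $\mathcal P_\infty=\frac n2r+\mathcal C$, and $\langle r,g\rangle\ge0$ for every nondecreasing $g$. Hence $s_\infty=\frac n2r$, which gives $\beta=0$.

For finite $m$, homogeneity shows that the minimizer of $c_1\|f\|^2+c_2\sum_l\langle b_l,f\rangle^{-m}$ over increasing vectors is a positive multiple of $s_m$, for any $c_1,c_2>0$. We may therefore choose convenient constants.

**All pairs with $m\ge1$, or adjacent pairs with $m>0$.** For all pairs, let $\pi_k\propto k^{-m}$ be a probability distribution on $1\le k<n$. For adjacent pairs, let $\pi_1=1$. In both cases,
$$\sum_{k>\epsilon n}\pi_k\to0\qquad\text{for every }\epsilon>0.\tag{7}$$
Use the objective
$$J(f)=\frac{\|f\|^2}{2n}+\frac1{mn}\sum_k\pi_k\sum_{i\le n-k}p_{ik}^{-m},\qquad p_{ik}=\frac nk(f_{i+k}-f_i).$$
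Let $S$ be the quantile function of the density
$$\varrho(x)=\Big(\frac m{2(m+1)}(R^2-x^2)_+\Big)^{1/m},$$
where $R$ makes the total mass one. Put $q=\varrho(S)^{m+1}=(S')^{-m-1}$. Differentiation gives $q'=-S$, and $q(0)=q(1)=0$. Integrating by parts,
$$V:=\int_0^1S^2=\int_0^1qS'=\int_0^1q^{m/(m+1)}.$$

Set $f_i^*=S(i/n)$. For this vector, the mean value theorem gives $p_{ik}^{-m}=q(x)^{m/(m+1)}$ for some $x\in[i/n,(i+k)/n]$. Uniform continuity and (7) imply
$$J(f^*)\to(\tfrac12+\tfrac1m)V.$$

For a matching lower bound, put $q_i=q(i/n)$. Summation by parts gives $\sum_{i\le n-k}q_ip_{ik}=\langle f,a^{(k)}\rangle$, where
$$a_j^{(k)}=\frac nk\big(q_{j-k}\mathbf 1_{j>k}-q_j\mathbf 1_{j\le n-k}\big).$$
The function $q$ is $R$-Lipschitz and vanishes at both endpoints, so $|a_j^{(k)}|\le2R$. For $k<j\le n-k$, the entry $a_j^{(k)}$ is the average of $S$ over $[(j-k)/n,j/n]$. By (7), the vector $a=\sum_k\pi_ka^{(k)}$ satisfies $\|a-f^*\|^2=o(n)$.

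Apply the inequality $p^{-m}/m\ge(1+1/m)q_i^{m/(m+1)}-q_ip$ to each term of $J$. Uniformly in $f$,
$$J(f)\ge\frac{\|f\|^2}{2n}-\frac{\langle f,a\rangle}n+(1+\tfrac1m)V+o(1)=\frac{\|f-a\|^2}{2n}+(\tfrac12+\tfrac1m)V+o(1).$$
The minimizer therefore satisfies $\|f-f^*\|^2=o(n)$. Normalizing gives the claim with $\beta=1/m$.

**All pairs with $m<1$.** We use the following known result [5, 8]. For $0<m<1$, the energy
$$I(\mu)=\frac12\int x^2\,d\mu+\frac1{2m}\iint|x-y|^{-m}\,d\mu\,d\mu$$
is minimized over probability measures on $\mathbb R$ by a measure $\mu_*$ with density proportional to $(R^2-x^2)_+^{(m+1)/2}$, for some $R>0$.

Let $S$ be its quantile function, put $f_i^*=S(i/n)$, and let $f$ minimize
$$J(f)=\frac{\|f\|^2}{2n}+\frac1{mn^2}\sum_{i<j}(f_j-f_i)^{-m}.$$
Since $S'\ge c$, pairs with $j-i\le\epsilon n$ contribute $O(\epsilon^{1-m})$ to $J(f^*)$. The other terms form Riemann sums, so $J(f^*)\to I(\mu_*)$.

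The empirical measures of $f$ have bounded second moments and are therefore tight. Along any weakly convergent subsequence, truncate both integrands at height $M$. Including the diagonal terms then costs $O(M/n)$. Letting $n\to\infty$ and then $M\to\infty$ gives $\liminf J(f)\ge I(\mu_*)$. By strong convexity,
$$\frac{\|f-f^*\|^2}{2n}\le J(f^*)-J(f)\to0.\qquad∎$$

### B.2 Proof of Theorem 3 (test error)

Joint Gaussianity gives $\cos(\pi\operatorname{Err}(w))=\langle v,w\rangle/\|w\|_\Sigma$. Put
$$s=\hat s_m,\qquad\theta=\operatorname{eff}(\beta(m)),\qquad\Sigma'=\Sigma-vv^\top\succeq0,\qquad\Delta=n\,v^\top\Sigma v+\operatorname{tr}\Sigma^2.$$

**Step 1.** We evaluate $w_0=X^\top s$. Writing $X=uv^\top+Z$, we have $w_0=\langle u,s\rangle v+z$, where $z\sim N(0,\Sigma')$ given $u$. Empirical Gaussian quantiles converge in $L^2$, so Theorem 2 gives $\langle u,s\rangle/\sqrt n\to\sqrt\theta$ in probability.

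We have $\|v\|^2\le\|\Sigma\|$ and $\mathbb E[z^\top\Sigma z]=\operatorname{tr}\Sigma^2-v^\top\Sigma v$. Moreover,
$$\operatorname{Var}\langle v,z\rangle\le\|\Sigma\|^2,\qquad\operatorname{Var}(v^\top\Sigma z)\le\|\Sigma\|^2v^\top\Sigma v,\qquad\operatorname{Var}(z^\top\Sigma z)\le2\|\Sigma\|^2\operatorname{tr}\Sigma^2.$$
Since $\|\Sigma\|^2=o(\Delta)$, it follows that
$$\langle v,w_0\rangle=\sqrt{n\theta}\,\|v\|^2+o_P(\sqrt\Delta),\qquad\|w_0\|_\Sigma^2=n\theta\,v^\top\Sigma v+\operatorname{tr}\Sigma^2+o_P(\Delta).$$
This proves the formula for $w_0$.

**Step 2.** We transfer it to $\bar w_m$. Let $\alpha=\operatorname{tr}\Sigma'$. By (3), $\|K-\alpha I\|=o_P(\alpha)$. Also,
$$Ks-\alpha s=\langle v,w_0\rangle u+\langle u,s\rangle Zv+(ZZ^\top-\alpha I)s.$$
Each term has squared norm $O_P(n\Delta)$. This follows from $|\langle v,w_0\rangle|\le\|w_0\|_\Sigma$, from $\mathbb E\|Zv\|^2\le\Delta$, and from $\mathbb E\|(ZZ^\top-\alpha I)s\|^2=(n+1)\operatorname{tr}(\Sigma'^2)$.

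Take $a$ from Proposition 1 and apply (3) to $X\Sigma^{1/2}$. We obtain
$$\|X^\top a-w_0\|_\Sigma^2=O_P\Big((\operatorname{tr}\Sigma^2+n\|\Sigma\|^2)\frac{n\Delta}{\alpha^2}\Big)=O_P\Big(\Delta\Big(\frac n{d_2}+\frac{n^2}{d_\infty^2}\Big)\Big)=o_P(\Delta).$$
So the correlations of $w_0$ and $\bar w_m$ with the utility differ by $o_P(1)$. For $w_{\rm MNI}(u)$, repeat both steps with $s=\hat u$, $\theta=1$ and $a=\alpha K^{-1}s$.

**Step 3.** We prove monotonicity using a classical ordering of symmetric laws [21]. For $\beta<\beta'$, let $(Q_1,Q_2,Q_3)=(S_\beta,S_{\beta'},\Phi^{-1})$. We claim that $Q_2/Q_1$ and $Q_3/Q_2$ are nondecreasing on $(1/2,1)$.

Compare the densities $\varrho_1\propto(1-x^2)^\beta$ on $[-1,1]$ and $\varrho_2\propto(R^2-x^2)^{\beta'}$ on $[-R,R]$, for any $R>0$. On their common support, the derivative of $\log(\varrho_2/\varrho_1)$ in $y=x^2$ has the sign of
$$\beta R^2-\beta'+(\beta'-\beta)y.$$
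This expression is increasing in $y$, and it is negative throughout if $R\le1$. Hence the signs of $\varrho_2-\varrho_1$ on $(0,\infty)$ form a subsequence of $(+,-,+)$.

The difference of the distribution functions vanishes at $0$ and $\infty$. It is therefore first nonnegative and then nonpositive. Since $R$ is arbitrary, $cQ_2-Q_1$ is first nonpositive and then nonnegative for every $c>0$. This proves the first claim. The same argument compares $Q_2$ with a Gaussian of any variance $R^2$, because the derivative is then $\beta'/(1-y)-1/(2R^2)$.

Apply Chebyshev's association inequality to $Q_1/Q_2$ and $Q_3/Q_2$ under the density $2Q_2^2$ on $(1/2,1)$. It gives
$$0<\int_0^1Q_1Q_3\le\int_0^1Q_1Q_2\int_0^1Q_2Q_3<\int_0^1Q_2Q_3.$$
The last inequality holds because $Q_1$ and $Q_2$ are distinct unit vectors in $L^2$. ∎

### B.3 Proof of Theorem 4 (exact equivalence)

Let $P$ be the projection onto $\mathbf 1^\perp$, and let $\tilde K$ be the compression of $K$ to this subspace. Then $w_{\rm rank}\propto X^\top a$, where $a=\tilde K^{-1}r$. For $1\le k<n$, define
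$$D_k(z)=\frac1{n-k}\sum_{i>k}z_i-\frac1k\sum_{i\le k}z_i.$$
We have $D_k(Pz)=D_k(z)$ and $D_k(r)=1$. Since $a\perp\mathbf 1$, summation by parts gives
$$X^\top a=\sum_{k<n}\frac{k(n-k)}nD_k(a)\,(x_{k+1}-x_k).$$
The adjacent differences are linearly independent, and their margin constraints imply all the others. The KKT conditions therefore show that
$$\mathcal E=\{\min_kD_k(a)\ge0\}.$$

**Part 1.** The matrix $\tilde K$ is standard Wishart. Put $\mu=\sqrt{3(\gamma-1)}$. By (5), $\mathcal E$ is the event
$$\max_k(-D_k(\zeta))\le\mu+o_P(1).$$
For $k\le n/2$, the mean of the last $n-k$ entries of $\zeta$ is uniformly $o_P(1)$. For $k>n/2$, the same holds for the mean of the first $k$ entries. The remaining means involve disjoint halves of $\zeta$. Thus the maximum converges in law to $\max(Y,Y')$, where $Y$ and $Y'$ are independent copies of $\sup_{k\ge1}k^{-1}\sum_{i\le k}\zeta_i$.

The Sparre Andersen identity [7, Section XII.7] states that a random walk $(T_k)$ stays nonpositive with probability $\exp(-\sum_k\mathbb P(T_k>0)/k)$. With steps $\zeta_i-\mu$, it gives
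$$\mathbb P(Y\le\mu)=\exp\Big(-\sum_{k\ge1}\frac1k\Phi(-\mu\sqrt k)\Big).$$
This is continuous in $\mu>0$, and its square is the claimed limit.

**Part 2.** Compress (6) to $\mathbf 1^\perp$, giving $\tilde K=\tilde z\tilde z^\top+\tilde W$ with $\tilde z=Pz$. For a standard normal $U$,
$$\langle z,r\rangle/n\to\rho\,\mathbb E[U(2\Phi(U)-1)]=\rho/\sqrt\pi$$
in probability. The Sherman–Morrison formula and (4) give
$$a=\tilde W^{-1}r-\tau\tilde W^{-1}\tilde z,\qquad\tau=\frac{\tilde z^\top\tilde W^{-1}r}{1+\tilde z^\top\tilde W^{-1}\tilde z}=(1+o_P(1))\frac{\rho n}{\sqrt\pi\,d}.$$
The strong law implies $\max_k|D_k(\zeta)|=O_P(1)$ for a standard Gaussian vector. Applying (5) to $r$ and $\tilde z$, we get, uniformly in $k$,
$$\nu D_k(a)=1+o_P(1)-(1+o_P(1))\,\tau\rho\,D_k(u)+O_P(\sqrt{n/d}).$$

Because $u$ is sorted, $D_k(u)\ge0$. One of its two means contains at least $n/2$ terms and is at most $\sqrt{2/n}\,\|u\|$ in absolute value. The other is at most $\max_i|u_i|$. Taking $k=n-1$ for the lower bound gives $\max_kD_k(u)=(1+o_P(1))\sqrt{2\log n}$. Finally, $\sqrt{n/d}=o(1+d_0/d)$, so
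$$\nu\min_kD_k(a)=1-d_0/d+o_P(1+d_0/d).$$
Both assertions follow. ∎

## C Proof of the converse result

We find a consistent score vector that makes an obtuse angle with $s$ in the $K^{-1}$-inner product. No implicit bias can have such an angle. Indeed, $\mathcal P_m+\mathcal C\subseteq\mathcal P_m$, so (1) gives
$$\langle f_m(K^{-1}),g\rangle_{K^{-1}}\ge0\qquad\text{for all }m\text{ and all }g\in\mathcal C.\tag{8}$$

**Step 1.** Normalize $\|s\|=1$. We choose a subcone $\mathcal C'\subseteq\mathcal C$ with statistical dimension $\delta'$, and put
$$\sigma=\sup\{\langle g,s\rangle:g\in\mathcal C',\ \|g\|\le1\}.$$
In Case 1, take $\mathcal C'=\mathcal C$, so that $\sigma\le1$.

In Case 2, take the nonnegative nondecreasing vectors supported on the last $\lfloor\sqrt n\rfloor$ coordinates. By [2], $\delta'=\frac12\sum_{k\le\sqrt n}1/k\sim\frac14\log n$. By Theorem 2, these coordinates carry a vanishing share of the norm of $s$, so $\sigma\to0$.

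**Step 2.** Apply Lemma 4 to $K$ and $s$, and put $\lambda=\|\Pi_{\mathcal C'}(-\xi)\|$. Projection is $1$-Lipschitz, so Gaussian concentration gives
$$\lambda=\frac{\sqrt{\delta'}+O_P(1)}{\chi_{\nu+2}},\qquad\chi_{\nu+2}\le\sqrt\nu+O_P(1).$$
With probability tending to one, $\lambda\ge1+c$ in Case 1 and $\lambda\ge c$ in Case 2. In both cases, for some $c'>0$,
$$\frac{\lambda-\sigma}{\sqrt{1+\lambda^2}}\ge c'\tag{9}$$
with probability tending to one.

**Step 3.** On this event, let $g=\Pi_{\mathcal C'}(-\xi)/\lambda$. It is a unit vector in $\mathcal C$, determined by $\xi$, with $\langle g,\xi\rangle=-\lambda$. In the $K^{-1}$-inner product, its component along $s$ is
$$\sqrt h\,\langle g,s+\xi\rangle\le-\sqrt h\,(\lambda-\sigma).$$
Its orthogonal component has squared length $g_\perp^\top K_\perp^{-1}g_\perp$, where $g_\perp$ is its Euclidean projection onto $s^\perp$. Lemma 4 gives
$$\mathbb E\big[g_\perp^\top K_\perp^{-1}g_\perp/h\mid\xi\big]=\|g_\perp\|^2+\lambda^2\le1+\lambda^2.$$
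By Markov's inequality and (9), with probability at least $\frac12-o(1)$, the angle between $g$ and $s$ is at least $\pi/2+\arctan(c'/\sqrt2)$. By (8), the angle between $g$ and every $f_m(K^{-1})$ is at most $\pi/2$. The triangle inequality for angles and Lemma 1 prove Theorem 5. ∎
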